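# Sharp Shuffling Complexity Beyond Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Yu, Chen and Huang (2025) analyzed random reshuffling for nonconvex sums of $n$ functions whose curvature may grow like the $p$-th power of the gradient norm, $p<2$. They bounded the number of gradient evaluations by $\mathcal O(n^{(p+1)/2}\epsilon^{-3})$ times a polynomial in the inverse failure probability $1/\delta$. For the same algorithm and assumptions, we prove the bound
$$\mathcal O\big(\sqrt n\,\epsilon^{-3}+n\epsilon^{-2}+n^{2/3}\epsilon^{-2}\log^{1/3}(1/\delta)\big).$$
We also determine the coefficient of $\epsilon^{-3}$, through a matching lower bound that covers every deterministic non-increasing stepsize schedule. For $(L_0,L_1)$-smooth problems with initial gap $\Delta$ and noise level $\sigma$, it is $\Theta(\Delta\sigma(\sqrt nL_0+L_1\sigma))$. The analysis also removes the factor $n^{p/2}$ for arbitrary shuffling schemes and for strongly convex objectives.

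## 1 Introduction

Stochastic gradient methods are usually run by permuting the data and passing through it in order. When every component has a Lipschitz gradient, drawing a new permutation in each epoch finds an $\epsilon$-stationary point with $\mathcal O(\sqrt n\epsilon^{-3}+n\epsilon^{-2})$ gradient evaluations (Mishchenko et al., 2020; Nguyen et al., 2021).

Many losses do not have Lipschitz gradients. He et al. (2025) extended the theory to $\ell$-smooth functions, whose curvature is bounded by a sub-quadratic function $\ell$ of the gradient norm. If $\ell$ has degree $p$, their main theorem loses a factor $n^{p/2}$ against the Lipschitz rate. It loses a further factor $\delta^{-3/2-p/(2-p)}$ to hold with probability $1-\delta$. They asked whether these bounds are tight and whether the dependence on $\delta$ can be made logarithmic. We show that both factors can be removed from the leading term, and we find the order of that term.

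We study the problem
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\},\tag{P}$$
where $n\ge2$ and each $f_i:\mathbb R^d\to\mathbb R$ is differentiable and possibly nonconvex. Our contributions are the following.

- For every sub-quadratic $\ell$, random reshuffling has leading complexity $\mathcal O(\sqrt n\epsilon^{-3})$. The failure probability does not affect the order of the full bound as long as $\delta\ge e^{-n}$ (Theorem 4.4).
- We prove a matching lower bound (Theorem 4.8). For $\ell(u)=L_0+L_pu^p$ with $0<p<2$ and small $\epsilon$, the complexity is
$$\Theta\Big(\frac{\Delta\sigma}{\epsilon^3}\big(\sqrt n\,L_0+n^{\max\{p-1,0\}/2}L_p\sigma^p\big)\Big).$$
- For arbitrary shuffling schemes, we improve $\mathcal O(n^{p/2+1}\epsilon^{-3})$ to $\mathcal O(n\epsilon^{-3})$. For strongly convex objectives under random reshuffling, we improve the leading term from $\widetilde{\mathcal O}(n^{(p+1)/2}\epsilon^{-1/2})$ to $\widetilde{\mathcal O}(\sqrt n\epsilon^{-1/2})$ (Theorems 4.6 and 4.7).

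## 2 Preliminaries

### 2.1 Shuffling-Type Gradient Algorithm

For strongly convex sums with Lipschitz gradients, upper bounds were proved by HaoChen and Sra (2019), Nagaraj et al. (2019) and J. Li (2026), among others. Safran and Shamir (2020), Rajput et al. (2020) and Cha et al. (2023) proved lower bounds for constant stepsizes. For convex components, Cai et al. (2024) and Liu (2026) replace the largest component smoothness constant by averaged quantities.

In the nonconvex case, Yu and Li (2023) obtain the rate of Mishchenko et al. (2020) with high probability, up to logarithmic factors. Koloskova et al. (2024) treat arbitrary orders and improve the $\epsilon^{-2}$ term, with a larger $\epsilon^{-3}$ term. These results assume Lipschitz gradients. The survey of Emmanouilidis (2026) records no nonconvex lower bound specific to random reshuffling.

### 2.2 Counterexamples

Phase retrieval and distributionally robust optimization are standard problems without Lipschitz gradients (Chen et al., 2023). He et al. handle such problems by finding one Lipschitz constant that is valid for all component gradients along the trajectory. The next example shows that such a constant can be of order $n^{p/2}$.

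**Example.** Let $d=1$, $u=\sigma\sqrt{n/8}$ and $H=\ell(u/2)/2$. Let $\psi$ be the projection onto $[-u/(4H),u/(4H)]$. Take $f_1'=-f_2'=u-H\psi$, and $f_i=0$ for $i>2$. All components are $\ell$-smooth, and their gradients have variance at most $\sigma^2$. If $\ell$ has degree $p$, the largest curvature at the origin has order $n^{p/2}$. Even the root mean square curvature has order $n^{(p-1)/2}$.

### 2.3 Relaxation of Lipschitz Smoothness

We use the notion introduced by H. Li et al. (2023). Write $\mathcal B(w,r)$ for the closed Euclidean ball.

**Definition 2.1.** Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. A differentiable function $f$ is *$\ell$-smooth* if, for all $w$ and $a>0$, its gradient is $\ell(\|\nabla f(w)\|+a)$-Lipschitz on $\mathcal B\big(w,a/\ell(\|\nabla f(w)\|+a)\big)$. We call $\ell$ *sub-quadratic* if $\ell(u)/u^2\to0$ as $u\to\infty$.

Taking $a=u>0$ gives the form we use:
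$$\|\nabla f(w)\|\le u\quad\Longrightarrow\quad\nabla f\text{ is }\ell(2u)\text{-Lipschitz on }\mathcal B(w,u/\ell(2u)).\tag{1}$$

The choice $\ell(u)=L_0+L_1u$ corresponds to the $(L_0,L_1)$-smoothness of Zhang et al. (2020). Under that condition, Demidovich et al. (2024) analyze modified reshuffling methods with clipping-type stepsizes. Ma et al. (2026) study reshuffling under a hybrid form of generalized smoothness and obtain $\mathcal O(\epsilon^{-4}+\epsilon^{-2}/\delta)$. The closest work to ours is He et al. (2025).

## 3 Algorithm

We analyze the standard method, with no clipping, normalization or variance reduction.

> **Algorithm 1: Shuffling-type gradient algorithm**
>
> Start from $\tilde w_0$. For $t=1,\dots,T$:
> 1. Set $w^{(t)}_0=\tilde w_{t-1}$ and take a permutation $\pi^{(t)}$ of $[n]$.
> 2. For $j=1,\dots,n$, set $w^{(t)}_j=w^{(t)}_{j-1}-\frac{\eta_t}{n}\nabla f_{\pi^{(t)}_j}(w^{(t)}_{j-1})$.
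> 3. Set $\tilde w_t=w^{(t)}_n$.

The stepsizes $\eta_t>0$ are deterministic. Under *random reshuffling*, the permutations are independent and uniform. An *arbitrary scheme* may choose them in any way, which includes a fixed order and a single shuffle. The cost is $nT$ gradient evaluations. As in He et al., the goal in the nonconvex case is
$$\frac1T\sum_{t=1}^T\|\nabla F(\tilde w_{t-1})\|^2\le\epsilon^2.\tag{2}$$

## 4 Convergence Analysis

### 4.1 Main Results

**Assumption 4.1.** $F^*:=\inf F>-\infty$, and $F(\tilde w_0)-F^*\le\Delta$ for some $\Delta>0$.

**Assumption 4.2.** Each $f_i$ is $\ell$-smooth, and $F$ is $\ell_F$-smooth for a sub-quadratic function $\ell_F\le\ell$.

**Assumption 4.3.** There are $A\ge0$ and $\sigma>0$ such that, for all $w$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla F(w)\|^2\le A\|\nabla F(w)\|^2+\sigma^2.$$

He et al. treat the case $\ell_F=\ell$. We allow $\ell$ to grow at any rate. Its growth enters through
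$$K_q(s):=\max_{1\le v\le\sqrt n}\frac{\ell(sv)}{v^q},\qquad q\in\{1,2\}.$$
Both functions are non-decreasing, and $\ell(s)\le K_2(s)\le K_1(s)\le\sqrt nK_2(s)$. Define
$$G:=\sup\{u\ge0:u^2\le4\Delta\,\ell_F(2u)\},\qquad M:=\sqrt{(1+A)G^2+\sigma^2},$$
$$L:=K_2\big(5\sqrt{1+A}\,M\big),\qquad J:=1+\log\frac{LM}{\sigma\,\ell_F(0)}.$$
These constants are finite and do not depend on $\delta$. If $\ell(u)=\mathcal O(u^2)$ as $u\to\infty$, they are also bounded uniformly in $n$.

Finally, fix any $\theta\in(0,\sigma/\sqrt{n+A}\,]$ and put
$$\Lambda:=\sqrt n\,\ell_F(2\theta)+K_1(4\sigma).$$

#### 4.1.1 Nonconvex Case

The proofs for this part are in Appendix A.1.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let Assumptions 4.1–4.3 hold, let $0<\delta<1$, and run Algorithm 1 with random reshuffling and stepsizes satisfying*
$$\eta_t\le c\min\Big\{\frac{\sqrt n\,\theta}{L\sigma},\Big(\frac{n\Delta}{L^2M^2J\log(1/\delta)}\Big)^{1/3}\Big\},\qquad\sum_{t=1}^T\eta_t^3\le\frac{c\,n^2\Delta}{\sigma^2\Lambda^2}.\tag{3}$$
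*Then, with probability at least $1-\delta$,*
$$\max_{0\le t\le T}F(\tilde w_t)-F^*\le2\Delta,\qquad\sum_{t=1}^T\eta_t\|\nabla F(\tilde w_{t-1})\|^2\le8\Delta.\tag{4}$$
*In particular, for every $\epsilon>0$, a constant stepsize achieves (2) with probability at least $1-\delta$ using*
$$nT=\mathcal O\Big(\frac{\Delta\sigma\Lambda}{\epsilon^3}+\frac{\sqrt n\,\sigma L\Delta}{\theta\,\epsilon^2}+\frac{(nLM\Delta)^{2/3}(J\log(1/\delta))^{1/3}}{\epsilon^2}+n\Big)\tag{5}$$
*gradient evaluations. The constant in (5) is absolute.*

**Remark 4.5.** Take $\theta=\sigma/\sqrt{n+A}$. The second term of (5) becomes $\sqrt{n(n+A)}\,L\Delta\epsilon^{-2}$, and $\Lambda\le2\sqrt nK_2(4\sigma)$. Under the assumptions of He et al., with $\ell,A,\sigma,\Delta$ fixed and $\epsilon\le1$, this gives
$$nT=\mathcal O\big(\sqrt n\,\epsilon^{-3}+n\epsilon^{-2}+n^{2/3}\epsilon^{-2}\log^{1/3}(1/\delta)\big).$$
The leading term is linear in $\Delta$ and does not involve $G$ or $\delta$.

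The theorem also improves the Lipschitz case. If $\ell_F\equiv L_F$ and $\ell\equiv L$, the usual leading coefficient $\Delta\sigma\sqrt nL$ becomes $\Delta\sigma(\sqrt nL_F+L)$, with no logarithmic factor.

We next allow any sequence of permutations.

**Theorem 4.6.** *Let Assumptions 4.1–4.3 hold, and run Algorithm 1 with an arbitrary scheme and*
$$\eta_t\le\frac1{52L\sqrt{1+A}},\qquad\sum_{t=1}^T\eta_t^3\le\frac{\Delta}{50\,\sigma^2K_2(5\sigma)^2}.$$
*Then (4) holds. In particular, a constant stepsize achieves (2) with*
$$nT=\mathcal O\Big(\frac{n\Delta\sigma K_2(5\sigma)}{\epsilon^3}+\frac{n\sqrt{1+A}\,L\Delta}{\epsilon^2}+n\Big).$$

For every sub-quadratic $\ell$, this is $\mathcal O(n\epsilon^{-3})$.

#### 4.1.2 Strongly Convex Case

The same estimates give a last-iterate bound, proved in Appendix A.2. The components may be nonconvex.

**Theorem 4.7.** *Let Assumptions 4.1–4.3 hold, and let $F$ be $\mu$-strongly convex. For $0<\epsilon\le\Delta$ and $0<\delta<1$, run random reshuffling with*
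$$\eta_t=\eta=c'\min\Big\{\frac{\sqrt n\,\theta}{L\sigma},\Big(\frac{n\epsilon}{L^2M^2J\log(2/\delta)}\Big)^{1/3},\frac{n\sqrt{\mu\epsilon}}{\sigma\Lambda}\Big\},\qquad T=\Big\lceil\frac2{\mu\eta}\log\frac{4\Delta}\epsilon\Big\rceil,$$
*where $c'>0$ is a sufficiently small absolute constant. Then $F(\tilde w_T)-F^*\le\epsilon$ with probability at least $1-\delta$.*

For sub-quadratic $\ell$ and $\theta=\sigma/\sqrt{n+A}$, the cost is
$$\mathcal O\Big(\big(\sqrt{n/\epsilon}+n+n^{2/3}\epsilon^{-1/3}\log^{1/3}(2/\delta)\big)\log(4\Delta/\epsilon)\Big).$$

#### 4.1.3 Lower Bound

Both parts of $\Lambda$ are necessary. The proof is in Appendix A.3.

**Theorem 4.8.** *Fix $n\ge2$, $\sigma,\Delta>0$, and $\ell_F\le\ell$ as in Assumption 4.2. For every sufficiently small $\epsilon>0$, there is an instance on $\mathbb R^3$ that satisfies Assumptions 4.1–4.3 with $A=0$ and has the following property. If random reshuffling with stepsizes $\eta_1\ge\dots\ge\eta_T>0$ achieves (2) with probability at least $9/10$, then*
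$$nT\ge\frac{\Delta\sigma}{13824\,\epsilon^3}\big(\sqrt n\,\ell_F(0)+K_1(\sigma/8)\big).$$

By continuity, we can choose $\theta$ in Theorem 4.4 so that $\ell_F(2\theta)\le2\ell_F(0)$. As $\epsilon\to0$, the two theorems then agree up to absolute constants, including the constant in the argument of $K_1$. For $\ell(u)=L_0+L_pu^p$, the value $K_1(s)$ is within a factor two of $L_0+n^{\max\{p-1,0\}/2}L_ps^p$. This gives the following.

**Corollary 4.9.** *Let $\ell(u)=L_0+L_pu^p$ with $p>0$. Fix $\delta\le1/10$ and all problem parameters. For sufficiently small $\epsilon$, the worst-case cost of achieving (2) with probability $1-\delta$, using random reshuffling with the best non-increasing stepsizes, is*
$$\Theta\Big(\frac{\Delta\sigma}{\epsilon^3}\big(\sqrt n\,\ell_F(0)+L_0+n^{\max\{p-1,0\}/2}L_p\sigma^p\big)\Big).$$
*The implied constants depend only on $p$.*

Thus the exponent of $n$ is $1/2$ for all $p\le2$. It is $(p-1)/2$ when the components have degree $p>2$.

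### 4.2 Proof Sketch and Technical Novelty

An epoch is a full gradient step with an error $e$. As in H. Li et al. (2023) and He et al. (2025), we stop the process when it leaves a sublevel set. The improvement comes from two bounds on $e$.

The first bound holds for every permutation. The variance condition controls the average local smoothness constant of the components, but only on small balls. We therefore cut the trajectory of an epoch into pieces that each fit in such a ball. The total size of the pieces is governed by the truncated variation of the noise path, which has Gaussian tails under random reshuffling. Truncated variation is due to Łochowski; see Bednorz and Łochowski (2015) for concentration results for other processes. Greedy partitions are used in a related way by Cass et al. (2013).

The second bound applies near stationary points. It uses the cancellation among the functions $\nabla f_i-\nabla F$ to gain another factor $\sqrt n$ on the component curvature. We compare the epoch with the path obtained by freezing all gradients at its start, as in HaoChen and Sra (2019) and J. Li (2026). Nagaraj et al. (2019) and J. Li (2026, Lemma 4.8) use couplings to bound the mean of the sampling error. We need the second moment of its largest partial sum. We obtain it by adapting the leave-one-out calculation for stable learning algorithms (Feldman and Vondrák, 2018; Bousquet et al., 2020).

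Together, the two bounds give an exponential supermartingale. The second fixes its drift and the first controls its tails, which is why $\delta$ is absent from the leading term.

The lower bound uses the asymmetric quadratic of Rajput et al. (2020) and, as in Cha et al. (2023), different coordinates for different stepsize ranges. We add components with large gradients and opposite curvatures, which force the term $K_1$. A pathwise drift inequality handles varying stepsizes.

### 4.3 Limitations and Future Works

- Theorem 4.8 concerns Algorithm 1, criterion (2) and deterministic non-increasing stepsizes. Its threshold on $\epsilon$ depends on $n$ and the other parameters.
- We do not claim that the $\epsilon^{-2}$ terms of (5), or Theorems 4.6 and 4.7, are optimal.
- The stepsizes require knowledge of the problem constants.
- We do not improve the function-value bounds of He et al. for non-strongly convex problems.

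## 5 Conclusion

Under sub-quadratic $\ell$-smoothness, shuffling has the same leading dependence on $n$ and $\epsilon$ as under Lipschitz smoothness. For nonconvex random reshuffling, the leading coefficient is determined by the curvature of $F$ near stationary points and by the quantity $K_1$, which measures the curvature of the components. The confidence level affects only a lower-order term.

## A Appendix

Throughout, $C_1,C_2,C_3$ are absolute constants, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A.1 Nonconvex Case Analysis

#### A.1.1 Lemmas

Suppose $u=\|\nabla F(w)\|>0$. By (1), a gradient step with stepsize $1/\ell_F(2u)$ lowers $F$ by at least $u^2/(2\ell_F(2u))$. This is the argument of H. Li et al. (2023, Lemma 3.5), and it gives
$$F(w)-F^*\le2\Delta\quad\Longrightarrow\quad\|\nabla F(w)\|\le G.\tag{6}$$
We also note that Assumption 4.3 gives $\frac1n\sum_i\|\nabla f_i(w)\|^2\le(1+A)\|\nabla F(w)\|^2+\sigma^2$.

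The first lemma bounds the local smoothness constants on average.

**Lemma A.1.** *Let $m>0$ and $\frac1n\sum_i\|\nabla f_i(w)\|^2\le m^2$. Then each $\nabla f_i$ is $L_i$-Lipschitz on $\mathcal B(w,m/K_1(2m))$, with constants satisfying*
$$\frac1n\sum_iL_i\le2K_2(2m),\qquad\frac1n\sum_iL_i^2\le2K_1(2m)^2.$$

*Proof.* Put $v_i=\max\{1,\|\nabla f_i(w)\|/m\}\in[1,\sqrt n]$ and $L_i=\ell(2mv_i)$. Then $\frac1n\sum_iv_i^2\le2$, and $L_i\le\min\{v_iK_1(2m),v_i^2K_2(2m)\}$. By (1), the constant $L_i$ is valid on the ball of radius $mv_i/L_i\ge m/K_1(2m)$. ∎

Next, let $z_1,\dots,z_n\in\mathbb R^d$ satisfy $\sum_iz_i=0$ and $\sum_i\|z_i\|^2\le n\nu^2$, where $\nu>0$. For a permutation $\pi$, define $S_k=\sum_{j\le k}z_{\pi_j}$ and
$$W=\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\frac{\|\sum_{j\in I}z_{\pi_j}\|}{\sqrt n\,\nu}-12\Big),\qquad Y=\min\{12+W,\sqrt n\}.$$
The maximum runs over families of disjoint intervals of $[n]$, including the empty family. Thus $W\ge0$ and $Y\ge1$.

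For disjoint intervals $I_0,\dots,I_N$,
$$\sum_{b=0}^N\Big\|\sum_{j\in I_b}z_{\pi_j}\Big\|\le\sqrt n\,\nu\,(12N+Y).\tag{7}$$
If $Y=12+W$, this follows from the definition of $W$. If $Y=\sqrt n$, it follows from $\sum_i\|z_i\|\le n\nu$. In particular, $\|S_k\|\le\sqrt n\,\nu Y$.

**Lemma A.2.** *If $\pi$ is uniform, then $\mathbb E\max_k\|S_k\|^2\le16\sum_i\|z_i\|^2$ and $\mathbb E\exp(Y^2/C_1)\le2$.*

*Proof.* The sequence $S_k/(n-k)$, $0\le k<n$, is a martingale. By exchangeability, $\mathbb E\|S_k\|^2=\frac{k(n-k)}{n(n-1)}\sum_i\|z_i\|^2$. With $h=\lfloor n/2\rfloor$, Doob's inequality gives
$$\mathbb E\max_{k\le h}\|S_k\|^2\le\frac{4n^2\,\mathbb E\|S_h\|^2}{(n-h)^2}\le8\sum_i\|z_i\|^2.$$
Reversing the permutation gives the same bound for $k>h$, which proves the first claim.

By Markov's inequality, $\max_k\|S_k\|\le6\sqrt n\,\nu$ with probability at least $1/2$. On this event $W=0$.

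Generate $\pi$ by sorting independent uniform variables $U_1,\dots,U_n\in[0,1]$. Then $W$ is a maximum over finite families of disjoint intervals $I\subset[0,1]$, with block sums $\sum_{i:U_i\in I}z_i$. Changing $U_i$ alters at most two block sums in any family. It therefore changes $W$ by at most $c_i=2\|z_i\|/(\sqrt n\,\nu)$, and $\sum_ic_i^2\le4$. The bounded differences inequality (McDiarmid, 1989) gives, for $x\ge0$,
$$\mathbb P\big(\pm(W-\mathbb EW)\ge x\big)\le\exp\Big(-\frac{2x^2}{\sum_ic_i^2}\Big)\le\exp(-x^2/2).$$
Since $\mathbb P(W=0)\ge1/2$, the lower tail forces $\mathbb EW\le\sqrt{2\log2}<2$. Hence $\mathbb P(Y\ge14+x)\le\exp(-x^2/2)$, which implies the second claim for a large enough $C_1$. ∎

It follows that $\mathbb EY^2\le C_1$ and $\mathbb EY^4\le2C_1^2$.

We now fix one epoch, with stepsize $\eta$ and iterates $w_0,\dots,w_n$. Write
$$g=\nabla F(w_0),\qquad z_i=\nabla f_i(w_0)-g,\qquad\nu^2=A\|g\|^2+\sigma^2,\qquad V=\|g\|+\frac{\nu Y}{\sqrt n},$$
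$$d_j=\nabla f_{\pi_j}(w_{j-1})-\nabla f_{\pi_j}(w_0),\qquad E_k=\sum_{j\le k}d_j,\qquad e=\frac{E_n}n.$$
Then $V\le\|g\|+\nu$, and
$$w_k=w_0-\frac\eta n(kg+S_k+E_k),\qquad w_n=w_0-\eta(g+e).\tag{8}$$

**Lemma A.3.** *Let $U>0$ satisfy $U\ge\|g\|$. Put $m=\sqrt{4(1+A)U^2+\sigma^2}$ and let $\lambda\ge K_2(2m)$. Suppose $\eta\lambda\le1/52$ and $\eta\lambda(\|g\|+\nu)\le U/2$. Then, for every permutation,*
$$\max_k\|w_k-w_0\|\le2\eta V\le U/\lambda,\qquad\|e\|\le4\eta\lambda V.$$

*Proof.* The inequality $2\eta V\le U/\lambda$ follows from $V\le\|g\|+\nu$. Let $\mathcal B_0=\mathcal B(w_0,U/\lambda)$ and $r=m/(\sqrt n\,\lambda)$.

Since $\lambda\ge\ell_F(2U)$, property (1) gives $\|\nabla F\|\le2U$ on $\mathcal B_0$. Hence $\frac1n\sum_i\|\nabla f_i\|^2\le m^2$ there. Lemma A.1 therefore applies at every point of $\mathcal B_0$, with radius at least $r$. A step taken from such a point has length at most $\eta m/\sqrt n=\eta\lambda r\le r/2$.

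We use induction on $k$. Suppose $w_0,\dots,w_{k-1}\in\mathcal B_0$. Put $k_0=0$, and let $k_{b+1}$ be the first $j\in(k_b,k-1]$ with $\|w_j-w_{k_b}\|>r/2$. Let $k_N$ be the last index defined in this way. Set
$$\rho_b=\|w_{k_{b+1}}-w_{k_b}\|\quad(b<N),\qquad\rho_N=\max_{k_N\le j\le k-1}\|w_j-w_{k_N}\|,\qquad P=\sum_{b=0}^N\rho_b.$$
The $b$-th piece of the trajectory lies in $\mathcal B(w_{k_b},\rho_b)$. Moreover, $\rho_b\le r$ and $N\le2P/r$.

Let $L_{i,b}$ be the constants of Lemma A.1 at $w_{k_b}$. Telescoping along the pieces gives $\|d_j\|\le\sum_bL_{\pi_j,b}\,\rho_b$ for $j\le k$. The indices $\pi_j$ are distinct, so
$$D:=\frac1n\sum_{j\le k}\|d_j\|\le2\lambda P.$$

The $\rho_b$ are norms of displacements over disjoint intervals of steps. By (7), (8) and $\nu\le m$,
$$P\le\eta\|g\|+\eta D+\frac{\eta\nu}{\sqrt n}(12N+Y)\le\eta V+2\eta\lambda P+24\eta\lambda P.$$
Since $26\eta\lambda\le1/2$, we get $P\le2\eta V$ and $D\le4\eta\lambda V\le V$.

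Now (8) gives $\|w_k-w_0\|\le\eta(V+D)\le2\eta V$. Thus $w_k\in\mathcal B_0$, which completes the induction. For $k=n$, we have $\|e\|\le D$. ∎

If $\|g\|\le G$ and $\eta L\le1/52$, the lemma applies with $U=M$ and $\lambda=L$. Indeed, $\|g\|,\nu\le M$ and $2m\le5\sqrt{1+A}\,M$. In this case $\nabla F$ is $L$-Lipschitz on the segment from $w_0$ to $w_n$, so
$$F(w_n)-F(w_0)\le-\eta\langle g,g+e\rangle+\frac\eta2\|g+e\|^2=-\frac\eta2\|g\|^2+\frac\eta2\|e\|^2.\tag{9}$$

The next lemma captures the cancellation among components.

**Lemma A.4.** *Let $\phi_i:\mathbb R^d\to\mathbb R^d$ be $\kappa_i$-Lipschitz, with $\phi_i(0)=0$ and $\sum_i\phi_i\equiv0$. Given $a_1,\dots,a_n\in\mathbb R^d$, put*
$$\kappa^2=\sum_i\kappa_i^2,\qquad\alpha^2=\sum_i\|a_i\|^2+\Big\|\sum_ia_i\Big\|^2.$$
*For uniform $\pi$ and $X_k=\sum_{j\le k}a_{\pi_j}$,*
$$\Big\|\max_k\Big\|\sum_{j\le k}\phi_{\pi_j}(X_{j-1})\Big\|\Big\|_{L^2}\le16\kappa\alpha.$$

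*Proof.* For $I\subset[n]$, define $D(I)=\sum_{i\notin I}\phi_i(\sum_{j\in I}a_j)$. Let $I_k=\{\pi_1,\dots,\pi_k\}$. Given the first $k$ indices, $\phi_{\pi_{k+1}}(X_k)$ has mean $D(I_k)/(n-k)$. Subtracting these means leaves a martingale.

Lemma A.2, applied to the centered vectors $a_i$, gives $\|\max_k\|X_k\|\|_{L^2}\le5\alpha$. Therefore
$$\sum_j\mathbb E\|\phi_{\pi_j}(X_{j-1})\|^2\le\kappa^2\,\mathbb E\max_k\|X_k\|^2\le25\kappa^2\alpha^2.$$
By Doob's inequality, the martingale contributes at most $10\kappa\alpha$. It remains to prove
$$\sum_{k=0}^{n-1}\frac{\|D(I_k)\|_{L^2}}{n-k}\le6\kappa\alpha.\tag{10}$$

Let $I$ contain each index independently with probability $t\in(0,1)$. The variables $\zeta_i=t-\mathbf 1\{i\in I\}$ are independent and centered. They satisfy $\mathbb E\zeta_i^2=s:=t(1-t)$ and $\mathbb E\zeta_i^4\le s$. Put
$$X=\sum_{i\in I}a_i=t\sum_ia_i-\sum_i\zeta_ia_i,\qquad X^i=X+\zeta_ia_i,\qquad X^{ij}=X+\zeta_ia_i+\zeta_ja_j.$$
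Then $X^i$ does not depend on $\zeta_i$, and $\mathbb E\|X^i\|^2\le\alpha^2$. For $i\ne j$, the vector $X^{ij}$ depends on neither $\zeta_i$ nor $\zeta_j$.

Since $\sum_i\phi_i\equiv0$, we have $D(I)=\sum_i\zeta_i\phi_i(X)$. Let $D'=\sum_i\zeta_i\phi_i(X^i)$. Then
$$\|D(I)-D'\|_{L^2}\le\sum_i\|\zeta_i^2\|_{L^2}\,\kappa_i\|a_i\|\le\sqrt s\,\kappa\alpha.$$
The diagonal terms of $\mathbb E\|D'\|^2$ sum to at most $s\kappa^2\alpha^2$. For $i\ne j$,
$$\mathbb E\,\zeta_i\zeta_j\langle\phi_i(X^i),\phi_j(X^j)\rangle=\mathbb E\,\zeta_i\zeta_j\big\langle\phi_i(X^i)-\phi_i(X^{ij}),\,\phi_j(X^j)-\phi_j(X^{ij})\big\rangle,$$
because each added inner product is free of $\zeta_i$ or of $\zeta_j$. The right side is at most $s^2\kappa_i\kappa_j\|a_i\|\|a_j\|$, and these terms sum to at most $s^2\kappa^2\alpha^2$. Hence
$$\|D(I)\|_{L^2}\le(1+\sqrt2)\sqrt s\,\kappa\alpha\le3\sqrt{1-t}\,\kappa\alpha.$$

Given $|I|=k$, the set $I$ has the law of $I_k$. Jensen's inequality therefore gives
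$$\sum_{k=0}^{n-1}\binom nkt^k(1-t)^{n-k}\|D(I_k)\|_{L^2}\le3\sqrt{1-t}\,\kappa\alpha.$$
Divide by $1-t$ and integrate over $(0,1)$. Since $\int_0^1\binom nkt^k(1-t)^{n-k-1}dt=1/(n-k)$, we obtain (10). ∎

In the next two lemmas, $\pi$ is uniform, $\|g\|\le G$, and $\eta\le c\sqrt n\,\theta/(L\sigma)$. We require $c\le1/52$ and $512C_1c^2\le1$. Since $\sqrt n\,\theta\le\sigma$, we have $\eta L\le1/52$. Put $\beta=\sigma\Lambda/n$.

**Lemma A.5.** *If $\|g\|\le\theta$, then $\mathbb E\|e\|^2\le C_2\eta^2\beta^2$.*

*Proof.* Here $\|g\|\le\sigma/\sqrt n$, $\nu^2\le2\sigma^2$ and $\frac1n\sum_i\|\nabla f_i(w_0)\|^2\le2\sigma^2$. Thus $V\le3\sigma Y/\sqrt n$, and Lemma A.3 gives
$$\max_k\|w_k-w_0\|\le\frac{6\eta\sigma Y}{\sqrt n},\qquad\|e\|\le\frac{12\eta L\sigma Y}{\sqrt n}.\tag{11}$$

Write $K=K_1(4\sigma)$ and $L_F=\ell_F(2\theta)$, so that $L_F\le K$. Let $R=\min\{\sigma/K,\theta/L_F\}$, and let $\Pi$ be the projection onto $\mathcal B(0,R)$. Define
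$$h_i(x)=\nabla f_i(w_0+\Pi x)-\nabla f_i(w_0),\qquad h=\frac1n\sum_ih_i,\qquad\phi_i=h_i-h.$$
By Lemma A.1 with $m=2\sigma$, each $h_i$ is globally $L_i$-Lipschitz, with $\sum_iL_i\le2nL$ and $\sum_iL_i^2\le2nK^2$. By (1), $h$ is globally $L_F$-Lipschitz.

Apply Lemma A.4 with $a_i=-\frac\eta n\nabla f_i(w_0)$ and $\kappa_i=L_i+L_F$. We have $\kappa^2\le6nK^2$ and $\alpha^2\le3\eta^2\sigma^2/n$. So $\Phi:=\max_k\|\sum_{j\le k}\phi_{\pi_j}(X_{j-1})\|$ satisfies
$$\|\Phi\|_{L^2}\le68\eta\sigma K.$$

*Case 1: all iterates lie in $\mathcal B(w_0,R)$.* Then $d_j=h_{\pi_j}(X_{j-1}-\frac\eta nE_{j-1})$. Consequently,
$$\max_k\|E_k\|\le nL_F\max_k\|X_k\|+\Phi+2\eta L\max_k\|E_k\|.$$
Since $2\eta L\le1/2$ and $\|X_k\|\le\eta V$, we obtain $\|e\|\le6Y\eta\beta+2\Phi/n$.

*Case 2: some iterate lies outside $\mathcal B(w_0,R)$.* By (11), $6\eta\sigma Y/(\sqrt nR)>1$. Multiplying the second bound in (11) by this ratio gives
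$$\|e\|\le72Y^2\,\frac{\eta\sigma}n\cdot\frac{\eta L\sigma}R\le72Y^2\eta\beta.$$
The last step uses $\eta L\sigma/R=\max\{\eta LK,\ \eta L\sigma L_F/\theta\}\le\max\{K,\sqrt nL_F\}\le\Lambda$.

In both cases, $\|e\|\le72Y^2\eta\beta+2\Phi/n$. The bounds on $\mathbb EY^4$ and $\|\Phi\|_{L^2}$ finish the proof. ∎

**Lemma A.6.** *Let $C_3=2C_2+256C_1$ and $\Xi=\|e\|^2-\frac12\|g\|^2-C_3\eta^2\beta^2$. Then*
$$\mathbb E\exp(s\Xi)\le1\qquad\text{for }0\le s\le\frac n{C_3\eta^2L^2M^2J}.$$

*Proof.* Let $Z=\max\{\|e\|^2-\frac14\|g\|^2,0\}$ and $b=32C_1\eta^2L^2M^2/n$. Lemma A.3 and $32\eta^2L^2\le1/4$ give $Z\le32\eta^2L^2\nu^2Y^2/n$. Hence $\mathbb E\exp(Z/b)\le2$.

If $\|g\|>\theta$, then $\nu^2\le2\sigma^2\|g\|^2/\theta^2$, because $A\le\sigma^2/\theta^2$. In that case $\mathbb EZ\le64C_1c^2\|g\|^2\le\|g\|^2/8$. If $\|g\|\le\theta$, we use Lemma A.5. In either case,
$$\mathbb EZ\le\tfrac18\|g\|^2+C_2\eta^2\beta^2.$$

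The condition on $s$ implies $s\le1/(4bJ)$, and $J\ge1$. If $Z\le4bJ$, then $\exp(sZ)\le1+2sZ$. If $Z>4bJ$, then
$$\exp(sZ)-1\le sZ\exp\Big(\frac Z{4b}\Big)\le4sb\exp\Big(\frac Z{2b}\Big)\le4sb\exp\Big(\frac Zb-2J\Big).$$
By the definition of $J$, we have $b\exp(-2J)\le32C_1\eta^2\sigma^2\ell_F(0)^2/n\le32C_1\eta^2\beta^2$. Therefore
$$\mathbb E\exp(sZ)\le1+2s\,\mathbb EZ+8sb\exp(-2J)\le\exp\Big(s\big(\tfrac14\|g\|^2+C_3\eta^2\beta^2\big)\Big).$$
The claim follows because $\Xi\le Z-\frac14\|g\|^2-C_3\eta^2\beta^2$. ∎

#### A.1.2 Proofs for Theorems in the Nonconvex Case

Write $g_t=\nabla F(\tilde w_{t-1})$.

**Proof of Theorem 4.4.** Decrease $c$ if necessary so that $c\le1/C_3$. Let $\tau$ be the first $t\ge1$ with $F(\tilde w_t)-F^*>2\Delta$, or $T$ if there is no such $t\le T$. The event $\{t\le\tau\}$ is determined before epoch $t$. On this event, $\|g_t\|\le G$ by (6).

For $t\le\tau$, let $\Xi_t$ be the variable of Lemma A.6 for epoch $t$. For $t>\tau$, put $\Xi_t=0$. By (9), for $t\le\tau$,
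$$F(\tilde w_t)\le F(\tilde w_{t-1})-\frac{\eta_t}4\|g_t\|^2+\frac{C_3}2\eta_t^3\beta^2+\frac{\eta_t}2\Xi_t.\tag{12}$$

Take deterministic numbers $s_t\in[0,n/(C_3\eta_t^2L^2M^2J)]$. Applying Lemma A.6 conditionally in each epoch gives $\mathbb E\exp(\sum_ts_t\Xi_t)\le1$. By Markov's inequality,
$$\mathbb P\Big(\sum_{t=1}^Ts_t\Xi_t>\log(1/\delta)\Big)\le\delta.\tag{13}$$
Condition (3) permits $s_t=\eta_t\log(1/\delta)/\Delta$. Thus $\sum_t\eta_t\Xi_t\le\Delta$ with probability at least $1-\delta$.

Condition (3) also gives $C_3\beta^2\sum_t\eta_t^3\le\Delta$. On the event above, summing (12) yields
$$F(\tilde w_\tau)-F^*+\frac14\sum_{t=1}^\tau\eta_t\|g_t\|^2\le2\Delta.$$
So the threshold is not crossed at time $\tau$. Hence $\tau=T$, and (4) holds.

For the complexity, let $\bar\eta$ be the smaller of the bound on $\eta_t$ in (3) and $\sqrt{c/8}\,\epsilon/\beta$. Set $T=\lceil8\Delta/(\bar\eta\epsilon^2)\rceil$ and $\eta=8\Delta/(T\epsilon^2)\le\bar\eta$. Then $T\eta^3=8\Delta\eta^2/\epsilon^2\le c\Delta/\beta^2$, so (3) holds. Now (4) implies (2), and $nT$ satisfies (5). ∎

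**Proof of Theorem 4.6.** Put $\lambda_0=K_2(5\sigma)\le L$ and $U_0=\sigma/\sqrt{1+A}$. Consider an epoch with $\|g\|\le G$.

If $\|g\|>U_0$, then $\|g\|+\nu\le\frac52\sqrt{1+A}\,\|g\|$. Lemma A.3 with $(U,\lambda)=(M,L)$ gives $\|e\|\le10\eta L\sqrt{1+A}\,\|g\|\le\|g\|/2$.

If $\|g\|\le U_0$, then $\|g\|+\nu\le\frac52\sigma$. Lemma A.3 applies with $(U,\lambda)=(U_0,\lambda_0)$, since $m=\sqrt5\sigma$ and $\frac52\eta\lambda_0\sigma\le U_0/2$. It gives $\|e\|\le10\eta\lambda_0\sigma$.

In both cases, (9) gives $F(w_n)\le F(w_0)-\frac\eta4\|g\|^2+50\eta^3\lambda_0^2\sigma^2$. By induction on $t$, using (6),
$$F(\tilde w_t)-F^*+\frac14\sum_{s\le t}\eta_s\|g_s\|^2\le\Delta+50\lambda_0^2\sigma^2\sum_{s\le t}\eta_s^3\le2\Delta.$$
This proves (4). For the complexity, choose $T$ and $\eta$ as in the previous proof, with $\bar\eta=\min\{1/(52L\sqrt{1+A}),\ \epsilon/(20\lambda_0\sigma)\}$. ∎

### A.2 Strongly Convex Case Analysis

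**Proof of Theorem 4.7.** The gradient of $F$ is $L$-Lipschitz near $\tilde w_0$, so $\mu\le L$ and $\mu\eta\le1$. Hence $T\le\frac3{\mu\eta}\log(4\Delta/\epsilon)$, and
$$T\eta^3\beta^2\le3c'^2\epsilon\log(4\Delta/\epsilon)\le12c'^2\Delta.$$
For small $c'$, condition (3) therefore holds with $\delta/2$ in place of $\delta$. So (12) holds for all $t\le T$ with probability at least $1-\delta/2$.

Put $q=1-\mu\eta/2$. Strong convexity gives $\|g_t\|^2\ge2\mu(F(\tilde w_{t-1})-F^*)$. Unrolling (12) then yields
$$F(\tilde w_T)-F^*\le q^T\Delta+\frac{C_3\eta^2\beta^2}\mu+\frac12\sum_{t=1}^T\eta q^{T-t}\Xi_t.$$
For small $c'$, each of the first two terms is at most $\epsilon/4$. The choice of $\eta$ permits $s_t=\eta q^{T-t}\log(2/\delta)/\epsilon$ in (13), applied with $\delta/2$. Thus the last term is at most $\epsilon/2$ with probability at least $1-\delta/2$. A union bound completes the proof. ∎

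### A.3 Lower Bound Analysis

**Proof of Theorem 4.8.** In this proof, $\mathcal O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend on $n,\ell,\ell_F,\sigma,\Delta$. They never depend on $\epsilon$, $T$ or the stepsizes.

*Step 1: the instance.* Let $v\in[1,\sqrt n]$ attain the maximum defining $K_1(\sigma/8)$. If $n/v^2<2$, let $k=2$. Otherwise let $k$ be the largest even integer not exceeding $n/v^2$. In both cases $2\le k\le n$ and $n/(2v^2)\le k\le2n/v^2$. Put
$$\mu=\frac{\ell_F(0)}8,\qquad u=\frac\sigma2\sqrt{\frac nk},\qquad H=\frac{\ell(u/2)}2,\qquad\rho=\frac u{4H}.$$
Let $\psi$ be the projection onto $[-\rho,\rho]$, and define
$$q(x)=\mu(3x-|x|),\qquad\chi(z)=\max\Big\{-2\epsilon,\ \min\Big\{0,\ \mu\Big(z-\frac\Delta{2\epsilon}\Big)\Big\}\Big\}.$$
The function $q$ is $4\mu$-Lipschitz and satisfies $|q(x)|\ge2\mu|x|$. Also $4\mu\le H$.

Let $(s_i)_{i\le n}$ have $k/2$ entries equal to $1$, another $k/2$ equal to $-1$, and the rest zero. Let $(r_i)_{i\le n}$ have $\lfloor n/2\rfloor$ entries equal to $1$, as many equal to $-1$, and one zero if $n$ is odd. Start at the origin, and define separable functions $f_i$ by
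$$\nabla f_i(x,y,z)=\Big(q(x)+s_i\big(u-H\psi(x)\big),\ \ \mu y+\frac\sigma2r_i,\ \ \chi(z)\Big).$$

The gradient $\nabla F=(q(x),\mu y,\chi(z))$ is $4\mu$-Lipschitz, so $F$ is $\ell_F$-smooth. Moreover, $F(0)-F^*=\int_0^{\Delta/(2\epsilon)}|\chi|\le\Delta$. The variance of the component gradients is at most $\frac kn(5u/4)^2+\sigma^2/4\le\sigma^2$.

It remains to check the components. If $s_i\ne0$ and $|x|\le\rho$, then $\|\nabla f_i\|\ge u-2H\rho=u/2$, and the local Lipschitz constant of $\nabla f_i$ is at most $2H=\ell(u/2)$. In all other cases it is at most $4\mu\le\ell(0)$. So it never exceeds $\ell(\|\nabla f_i\|)$.

It follows that, along a segment from $w$, the gradient norm cannot grow by more than $a$ within distance $a/\ell(\|\nabla f_i(w)\|+a)$. On the ball of that radius, the local Lipschitz constant is therefore at most $\ell(\|\nabla f_i(w)\|+a)$. This verifies Definition 2.1.

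*Step 2: drift in the first coordinate.* For a permutation $\pi$, let $\Sigma_j=\sum_{i\le j}s_{\pi_i}$ and
$$\Gamma(\pi)=\frac u{n^2}\Big(\mu\sum_{j=0}^{n-1}(3\Sigma_j+|\Sigma_j|)+\frac{kH}2\Big),\qquad\bar\Gamma=\mathbb E\,\Gamma(\pi).$$
Since $\mathbb E\Sigma_j=0$, we have $\bar\Gamma>0$. We claim that there is $\eta_*\in(0,1]$, independent of $\epsilon$, such that every epoch with $\eta\le\eta_*$ satisfies
$$x_n-x_0\ge\eta^2\big(\Gamma(\pi)-\bar\Gamma/4\big)-5\mu\eta|x_0|.\tag{14}$$

The first coordinates of the gradients are globally Lipschitz. For $\eta\le1$, this gives $|x_j-x_0|=\mathcal O(\eta(1+|x_0|))$, and then
$$x_j=x_0-\frac\eta n\big[jq(x_0)+\Sigma_j(u-H\psi(x_0))\big]+\mathcal O\big(\eta^2(1+|x_0|)\big).\tag{15}$$

Suppose $|x_0|>\rho/2$. Taking $j=n$ in (15) gives $x_n-x_0\ge-4\mu\eta|x_0|-\mathcal O(\eta^2|x_0|)$. Since $\Gamma(\pi)=\mathcal O(1)=\mathcal O(|x_0|)$, inequality (14) follows for small $\eta_*$.

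Suppose $|x_0|\le\rho/2$. For small $\eta_*$, all $x_j$ lie in $[-\rho,\rho]$, and therefore
$$x_n-x_0=-\frac\eta n\sum_{j=0}^{n-1}q(x_j)+\frac{\eta H}n\sum_{j=1}^ns_{\pi_j}x_{j-1}.$$
By (15), $x_j=x_0-\frac{\eta u}n\Sigma_j+\mathcal O(\eta|x_0|+\eta^2)$. Hence
$$-q(x_j)\ge\frac{\eta u\mu}n(3\Sigma_j+|\Sigma_j|)-4\mu|x_0|-\mathcal O(\eta|x_0|+\eta^2).$$
Also $\sum_js_{\pi_j}=0$, and expanding $\Sigma_n^2=0$ gives $\sum_js_{\pi_j}\Sigma_{j-1}=-k/2$. Combining these facts,
$$x_n-x_0\ge\eta^2\Gamma(\pi)-4\mu\eta|x_0|-\mathcal O(\eta^2|x_0|+\eta^3).$$
This proves (14) for small $\eta_*$.

*Step 3: the size of the drift.* Let $I$ contain each index independently with probability $t$, and put $B_t=\sum_{i\in I}s_i$. This is a sum of $k/2$ independent symmetric variables with values in $\{-1,0,1\}$. With $\omega=kt(1-t)$, we have $\mathbb EB_t^2=\omega$ and $\mathbb EB_t^4\le\omega+3\omega^2$. Hölder's inequality gives
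$$\mathbb E|B_t|\ge\frac{(\mathbb EB_t^2)^{3/2}}{(\mathbb EB_t^4)^{1/2}}\ge\frac\omega{\sqrt{1+3\omega}}\ge\sqrt{k/2}\;t(1-t).$$
Conditioning on $|I|$ and integrating over $t$ gives
$$\sum_{j=0}^{n-1}\mathbb E|\Sigma_j|=(n+1)\int_0^1\mathbb E|B_t|\,dt\ge\frac{n\sqrt k}9.$$
Since $\sqrt{n/k}\ge v/2$ and $\sqrt{k/n}\ge1/(2v)$, we conclude that
$$n\bar\Gamma\ge\frac{\sigma\sqrt n\,\ell_F(0)}{144}+\frac\sigma8\sqrt{\frac kn}\;\ell\Big(\frac\sigma4\sqrt{\frac nk}\Big)\ge\frac\sigma{144}\big(\sqrt n\,\ell_F(0)+K_1(\sigma/8)\big).$$
As $96\cdot144=13824$, it suffices to prove $T\ge\bar\Gamma\Delta/(96\epsilon^3)$. Suppose that this fails, so that $T=\mathcal O(\epsilon^{-3})$. Let $\mathcal S$ be the event (2), with $\mathbb P(\mathcal S)\ge9/10$. Write $\tilde w_t=(\tilde x_t,\tilde y_t,\tilde z_t)$.

*Step 4: constraints on the stepsizes.* For $\epsilon^2\le\mu\Delta/8$, we have $\chi(z)=-2\epsilon$ whenever $z\le\Delta/(4\epsilon)$. Also $\tilde z_t\le2\epsilon\sum_{s\le t}\eta_s$. The event $\mathcal S$ therefore requires
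$$\sum_{t<T}\eta_t>\frac\Delta{8\epsilon^2}.\tag{16}$$

In each epoch, the last two values $r_{\pi_{n-1}}$ and $r_{\pi_n}$ differ with probability at least $1/2$. When they differ, swapping the last two indices changes $\tilde y_t$ by at least $\eta_t^2\mu\sigma/(2n^2)$. So the event $\mathcal E_t=\{|\tilde y_t|\ge\eta_t^2\mu\sigma/(4n^2)\}$ has probability at least $1/4$.

The ratio $\sum_{t<T}\eta_t^4\mathbf 1_{\mathcal E_t}\big/\sum_{t<T}\eta_t^4$ lies in $[0,1]$ and has mean at least $1/4$. It is thus at least $1/8$ with probability at least $1/7$, and this event intersects $\mathcal S$. On $\mathcal S$ we have $\mu^2\sum_{t<T}\tilde y_t^2\le T\epsilon^2$. Hence
$$\sum_{t<T}\eta_t^4=\mathcal O(T\epsilon^2)=\mathcal O(1/\epsilon).$$

The stepsizes with $t<T$ and $\eta_t>\eta_*$ therefore sum to at most $\eta_*^{-3}\sum_{t<T}\eta_t^4=\mathcal O(1/\epsilon)$. Let $\mathcal T=\{1\le t<T:\eta_t\le\eta_*\}$. This set is an interval, because the stepsizes are non-increasing. For small $\epsilon$, (16) gives $\sum_{t\in\mathcal T}\eta_t\ge\Delta/(16\epsilon^2)$. By the Cauchy–Schwarz inequality,
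$$Q:=\sum_{t\in\mathcal T}\eta_t^2\ge\frac{\Delta^2}{256\,\epsilon^4T}=\Omega(1/\epsilon).\tag{17}$$

*Step 5: conclusion.* The variables $\Gamma(\pi^{(t)})$ are independent and bounded. So $\sum_{t\in\mathcal T}\eta_t^2\Gamma(\pi^{(t)})$ has mean $\bar\Gamma Q$ and variance $\mathcal O(Q)$. By Chebyshev's inequality and (17), it is at least $\frac34\bar\Gamma Q$ with probability $1-\mathcal O(\epsilon)$. For small $\epsilon$, fix an outcome in $\mathcal S$ where this holds.

On $\mathcal S$, we have $4\mu^2\sum_{t=0}^{T-1}\tilde x_t^2\le T\epsilon^2$. Sum (14) over the interval $\mathcal T$ and apply the Cauchy–Schwarz inequality:
$$\frac12\bar\Gamma Q\le2\max_{t<T}|\tilde x_t|+5\mu\sum_{t\in\mathcal T}\eta_t|\tilde x_{t-1}|\le\frac{\sqrt T\epsilon}\mu+\frac52\sqrt{QT}\,\epsilon\le3\sqrt{QT}\,\epsilon.$$
The last step uses $Q\ge4/\mu^2$, which holds for small $\epsilon$ by (17). Thus $\bar\Gamma\sqrt Q\le6\sqrt T\epsilon$. Combining this with (17) gives $T\ge\bar\Gamma\Delta/(96\epsilon^3)$, a contradiction. ∎
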